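# The Price of Skipping Reconstruction in Sparse Signal Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive random features classify $k$-sparse signals directly from random linear measurements. The known guarantee needs about $k/\epsilon^2$ measurements for accuracy $\epsilon$, whereas reconstruction needs about $k$. We determine, up to logarithmic factors, how much of this gap is unavoidable. With isotropic frequencies, $k/\epsilon^2$ measurements are necessary. After a small change to the frequency distribution, $k/\epsilon$ suffice for classification with margin $\epsilon$. For approximating the Gaussian kernel, the right number is $k/\epsilon^{4/3}$. The last two exponents are optimal among all one-hidden-layer methods whose size and weights are quasi-polynomial, even if the frequencies are learned.

## 1. Introduction

Chang, Sankaranarayanan and Vijaya Kumar [7] apply random Fourier features [15] to compressive measurements, so that a nonlinear classifier can be trained without recovering any signal. They prove that $m=O(\epsilon^{-2}k\log(d/k))$ measurements preserve the kernel to within $\epsilon$ on bounded $k$-sparse signals in $\mathbb R^d$. They suggest that classification should tolerate more compression than kernel approximation, and leave the analysis open.

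There is a basic tension here. Inference is supposed to be easier than recovery, yet exact recovery needs only $O(k\log(d/k))$ measurements, whatever $\epsilon$ is [6]. Is the factor $\epsilon^{-2}$ caused by the analysis, by the choice of features, or by the decision not to reconstruct? We show that the features account for one factor of $1/\epsilon$, and skipping reconstruction accounts for the other.

| Task | Isotropic frequencies | Arbitrary frequencies |
|---|---|---|
| Kernel approximation, error $\epsilon$ | $k/\epsilon^2$ | $k/\epsilon^{4/3}$ |
| Classification, margin $\epsilon$ | $k/\epsilon^2$ | $k/\epsilon$ |

*Table 1: Necessary and sufficient numbers of measurements, up to powers of $\log d$. The number of features and their total weight are limited to $\exp(O(\log^2d))$. We assume $k\ge C\log^4d$ and $d\ge Ck\epsilon^{-2}\log^2d$. The upper bound in the top left entry is from [7].*

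**Contributions.**

- We add a random multiple of a random column of the measurement matrix to each frequency. Polynomially many such features classify from about $k/\epsilon$ measurements (Theorem 1).
- We approximate the Gaussian kernel from about $k/\epsilon^{4/3}$ measurements (Theorem 2).
- We prove matching lower bounds (Theorems 3 and 4). They show that classification does need fewer measurements than kernel approximation. They also give an exponential separation between one and two hidden layers (Corollary 1).

## 2. Related work

**Notations.** The signal set is
$$\mathcal X=\{x\in\mathbb R^d:\ x\text{ is }k\text{-sparse},\ \|x\|\le1\}.$$
The measurements are $y=Ax$, where $A\in\mathbb R^{m\times d}$ has independent $\mathcal N(0,1/m)$ entries and columns $a_1,\dots,a_d$. We write $H=A^\top A-I$. The kernel is $K(x,x')=e^{-\|x-x'\|^2/2}$, and $\|\cdot\|_K$ is the norm of its reproducing kernel Hilbert space. Throughout, $0<\epsilon\le1/10$ and $m\le d$. The letters $c,C$ denote positive absolute constants that may change between lines.

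### 2.1. Random features and shallow maps

A *shallow map* is a function
$$F(y)=\sum_i c_i\cos(\omega_i^\top y+b_i)$$
with scalar or vector coefficients. The sum may be infinite or an integral. Its *cost* is $\sum_i\|c_i\|$, a Fourier norm of the kind used by Barron [3].

A linear classifier $\theta$ on the usual features
$$\Phi(y)=\sqrt{2/M}\,\big[\cos(\omega_i^\top y+b_i)\big]_{i=1}^M \tag{1}$$
has cost at most $\sqrt2\|\theta\|$. A lower bound on cost therefore limits the SVM margin for every $M$.

A Lipschitz function on a bounded interval extends to a periodic Lipschitz function, whose Fourier coefficients satisfy $\sum_r(1+r^2)|\beta_r|^2<\infty$. By Cauchy–Schwarz the series converges absolutely, and truncation after $R$ terms has error $O(R^{-1/2})$. Hence a one-hidden-layer ReLU network with width and weights at most $B\ge d$ has cost $B^{O(1)}$ on $A\mathcal X$.

### 2.2. Compressive inference and depth

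Calderbank, Jafarpour and Schapire [5] analyze linear SVMs through the restricted isometry property (RIP), which leads to the factor $\epsilon^{-2}$. McVay, Liu and Narayanan [14] relate linear separability to inner-product distortion. Bandeira, Mixon and Recht [2] determine when convex classes stay disjoint. Garg, Kleinberg and Peng [10] show that linear decoding of sparse vectors needs far more measurements than nonlinear decoding.

The closest nonlinear lower bound we know is due to Bamberger, Heckel and Krahmer [1]. They show that bias-free ReLU networks with one hidden layer cannot recover sparse vectors. Their obstruction uses homogeneity and disappears once biases are allowed on a bounded domain. Exponential depth separations for specially constructed functions appear in [8, 9].

Our upper bounds borrow thresholding from [4], one-step debiasing from [12, 18], and the use of independent projections for tensor factors from [13]. Our lower bounds combine Poissonized moment matching [17] with the use of noise to suppress high frequencies, as in [11].

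## 3. Random features with fewer measurements

The frequencies in [7] ignore the measurement matrix. Can they do better by using it? We draw
$$\omega=z+t\,a_j,\qquad z\sim\mathcal N(0,I_m),\quad j\sim\mathrm{Unif}\{1,\dots,d\},\quad t\sim\mathrm{Unif}[-\Lambda,\Lambda], \tag{2}$$
and $b\sim\mathrm{Unif}[0,2\pi]$, all independently. This distribution does not depend on the data or labels. The choice $\Lambda=0$ gives the frequencies of [7].

**Theorem 1.** *(Classification) There are absolute constants $C,C_1,C_2$ with the following property. Fix $f$ with $\|f\|_K\le1$. Let $\Lambda=(d/\epsilon)^{C_1}$, $M\ge(d/\epsilon)^{C_2}$, and*
$$m\ge C\,\frac k\epsilon\,\log d\,\log\frac1\epsilon .$$
*With probability at least $0.99$ over $A$ and the features (1)–(2), there is $\theta$ with $\|\theta\|\le(d/\epsilon)^{C_2}$ such that*
$$\operatorname{sign}(f(x))\,\langle\theta,\Phi(Ax)\rangle\ge1\quad\text{for all }x\in\mathcal X\text{ with }|f(x)|\ge\epsilon .$$
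*For $\Lambda=0$, the same holds with $k/\epsilon^2$ in place of $k/\epsilon$.*

All proofs are in Appendix A. The added term $ta_j$ lets the classifier threshold the correlations $a_j^\top y$ and subtract the interference caused by large coordinates. This squares the RIP error.

Kernel approximation is harder, because the corrected similarity must still be an inner product.

**Theorem 2.** *(Kernel approximation) Let $m\ge Ck\epsilon^{-4/3}\log(ed/k)$. With probability at least $0.99$, there is a shallow map $\Phi$ such that*
$$\sup_{x,x'\in\mathcal X}\big|\langle\Phi(Ax),\Phi(Ax')\rangle-K(x,x')\big|\le\epsilon. \tag{3}$$
*Its cost and its number of terms are at most $(d/\epsilon)^{C\log(1/\epsilon)}$.*

## 4. Limits of inference without reconstruction

Could other frequencies, perhaps learned ones, remove the dependence on $\epsilon$? Consider the classes
$$\mathcal X_\pm=\{x\in\mathcal X:\ \pm x_1\ge\epsilon\}.$$
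They have linear margin $\epsilon$. The unit-norm function $x_1e^{-\|x\|^2/2}$ gives them kernel margin at least $\epsilon/\sqrt e$.

For large $k$ and $m<k/2$, the first $k$ columns of $A$ have, with high probability, a unit null vector whose first entry exceeds $1/2$. The classes then collapse. We therefore fix a budget $B$ and assume
$$k/2\le m\le cd,\qquad d\le B\le e^{c\sqrt k}. \tag{4}$$

**Theorem 3.** *(Lower bound for classification) Under (4), the following hold with probability at least $0.99$ over $A$.*

*(a) Suppose $m\le ck/(\epsilon\sqrt{\log B})$. There is a random signal $X\in\mathcal X_+$ such that every scalar shallow map $F$ of cost at most $B$ satisfies*
$$|\mathbb EF(AX)-\mathbb EF(-AX)|\le1/B. \tag{5}$$

*(b) Suppose $m\le ck/(\epsilon^2\log B)$. Draw at most $B$ frequencies from any rotation-invariant distribution. With probability at least $0.99$ over this draw, the conclusion of (a) holds for all $F$ of cost at most $B$ that use only these frequencies.*

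By (5), the average hinge loss on $X$ and $-X$ is at least $1-1/B$, essentially that of the zero classifier.

Part (b) also gives the top left lower bound in Table 1. Indeed, (3) makes $\epsilon^{-1}\langle\Phi(y),\Phi(a_1)-\Phi(-a_1)\rangle$ at least $1$ when $x_1\ge5\epsilon$ and at most $-1$ when $x_1\le-5\epsilon$.

**Theorem 4.** *(Lower bound for kernel approximation) Assume (4) and $d\ge k/\epsilon^2$. With probability at least $0.99$ over $A$, a shallow map of cost at most $B$ can satisfy (3) only if*
$$m\ge\frac{c\,k}{\epsilon^{4/3}\log^6B}.$$

The obstacle is depth, since the measurements can contain all the information needed.

**Corollary 1.** *Let $k$ be large, $d=k^2$, $m=\lceil k^{7/4}\rceil$ and $\epsilon=1/k$. With probability at least $0.98$, a two-hidden-layer ReLU network of polynomial size and weights satisfies $\pm F\ge1$ on $A\mathcal X_\pm$, while every shallow map that does so has cost at least $e^{c\sqrt k}$.*

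### 4.1. Other measurement matrices

An invertible linear change of the measurements preserves cost. Theorems 2, 3(a) and 4 therefore depend only on the row space of $A$, and they hold for the Gaussian orthoprojector of [7]. They also hold for *every* fixed matrix of rank $m$ when the sparsity basis is a uniformly random orthonormal basis. Thus no camera that is required to work in all bases avoids these bounds.

## 5. Conclusion and discussion

Shallow classification needs about $k/\epsilon$ measurements. This is the geometric mean of what reconstruction and isotropic random features need. Kernel approximation has its own exponent, $4/3$, so it is not the right proxy for classification.

**Limitations.** As in [7], the guarantees cover all sparse signals. A fixed data distribution may need fewer measurements, as may a matrix designed for one known basis. The lower bounds restrict the weights and leave logarithmic gaps. We have not optimized the feature counts or tested the constructions experimentally.

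## A. Proofs

We use standard concentration, net and empirical-process facts from [16]. In particular, with probability at least $0.999$,
$$|\langle u,Hv\rangle|\le\delta\|u\|\|v\|\quad\text{for all }2k\text{-sparse }u,v, \tag{6}$$
whenever $\delta\ge C(\sqrt\kappa+\kappa)$, where $\kappa=k\log(ed/k)/m$.

Let $\eta_\tau(t)=\operatorname{sign}(t)(|t|-\tau)_+$, applied coordinatewise.

**Lemma 1.** *Assume (6). Let $x$ be $k$-sparse, and let $v$ be $2k$-sparse with $\|v\|\le r$. Put $\hat x=\eta_\tau(x+Hv)$ with $\tau=\delta r/\sqrt k$. Then $x$ and $\hat x$ are supported in a common set of size at most $2k$, and $\|x-\hat x\|\le3\delta r$.*

*Proof.* Any $2k$ coordinates of $Hv$ have norm at most $\delta r$. So fewer than $k$ coordinates exceed $\tau$ in magnitude. Outside these and the support of $x$, the vector $\hat x$ vanishes. On their union, the error is at most $\delta r+\tau\sqrt{2k}$. ∎

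In the next two proofs, $\eta=\eta_{\delta/\sqrt k}$ and $\hat x=\eta(A^\top y)$. Lemma 1 with $v=x$ gives $\|x-\hat x\|\le3\delta$. We will have $\delta\le1/10$, so $\|\hat x\|$, $\|y\|$ and all $\|a_j\|$ are at most $2$.

### Proof of Theorem 1

Expanding the kernel gives
$$h(x):=e^{\|x\|^2/2}f(x)=\sum_{n\ge0}\frac{T_n(x,\dots,x)}{\sqrt{n!}},\qquad\sum_n\|T_n\|_F^2\le1 .$$
The function $h$ has the sign of $f$, and $|h|\ge|f|$. Truncating at degree $p=\lceil C\log(1/\epsilon)\rceil$ changes $h$ by at most $\epsilon/4$ on $\mathcal X$.

Take $p$ disjoint blocks of $m_0=\lfloor m/p\rfloor$ rows of $A$. Multiply them by $\sqrt{m/m_0}\le\sqrt{2p}$ to get independent matrices $A_i$, and put $H_i=A_i^\top A_i-I$. Let $\delta=C\sqrt{k\log d/m_0}$. The hypothesis on $m$ makes $\delta^2/\epsilon$ as small a constant as we wish, and (6) holds with this $\delta$.

*Step 1: a multilinear RIP.* With probability at least $0.999$, for all $n\le p$, all $J\subseteq\{1,\dots,n\}$ and all $2k$-sparse unit vectors $u_i$,
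$$|T_n(u_1',\dots,u_n')|\le2^n(\sqrt n\,\delta)^{|J|}, \tag{7}$$
where $u_i'=H_iu_i$ for $i\in J$ and $u_i'=u_i$ otherwise.

To prove this, first fix the vectors. For $2\le\nu\le m_0$, Bernstein's inequality gives
$$\|\langle w,H_iu_i\rangle\|_{L^\nu}\le C\sqrt{\nu/m_0}\,\|w\|.$$
By Minkowski's inequality and independence, contracting one slot with $H_iu_i$ multiplies the $L^\nu$ norm of the tensor's Frobenius norm by at most $C\sqrt{\nu/m_0}$. Contracting with $u_i$ does not increase it.

Take $\nu=Cnk\log d$, which is at most $m_0$. The union of $1/2$-nets of the coordinate spheres has at most $(5d)^{2k}$ points. Twice its convex hull contains every $2k$-sparse unit vector. Markov's inequality, a union bound and multilinearity give (7).

*Step 2: cancelling the first-order error.* The vector $v_i=A_i^\top A_ix=x+H_ix$ is a linear function of block $i$ of $y$. Define
$$\hat h(y)=\sum_{n\le p}\frac1{\sqrt{n!}}\Big[T_n(v_1,\dots,v_n)-\sum_{l=1}^nT_n(v_1,\dots,v_{l-1},H_l\hat x,v_{l+1},\dots,v_n)\Big].$$
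Expand each $v_i$. The term with no factor $H_i$ is $T_n(x,\dots,x)$. The terms with exactly one factor combine into $\sum_lT_n(x,\dots,H_l(x-\hat x),\dots,x)$. By (7), the bracket differs from $T_n(x,\dots,x)$ by at most
$$2^n\Big[3n^{3/2}\delta^2+\sum_{j\ge2}\binom nj(1+2j)(\sqrt n\delta)^j\Big]\le6n^4\delta^2\,2^n(1+\sqrt n\delta)^n .$$
Since $n!\ge(n/e)^n$ and $\delta\le1/10$, these bounds divided by $\sqrt{n!}$ sum to $O(\delta^2)$. Thus $|\hat h(Ax)-h(x)|\le\epsilon/2$ on $\mathcal X$.

It follows that $F_*(y)=e^{-\|y\|^2/2}\hat h(y)$ has the correct sign, and magnitude at least $\epsilon/15$, wherever $|f(x)|\ge\epsilon$.

*Step 3: Fourier representation.* We can write
$$\hat h(y)=q_0(y)+\sum_{j=1}^dq_j(y)\,\eta(a_j^\top y),$$
where each $q_j$ is a multilinear polynomial of degree at most $p$. Let $\|q_j\|$ be the Euclidean norm of its coefficients.

Applying $A_i$ to a tensor slot preserves the expected squared Frobenius norm. Contracting with $H_le_j$ multiplies it by at most $2$. Hence
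$$(\mathbb E\|q_j\|^2)^{1/2}\le\sum_{n\le p}2(n+1)(2p)^{n/2}/\sqrt{n!}\le e^{Cp}.$$
So $\sum_j\|q_j\|\le(d/\epsilon)^C$ with probability at least $0.999$. For multilinear $q$ and standard Gaussian $z$,
$$e^{-\|y\|^2/2}q(y)=\mathbb E\big[q(-\mathrm iz)e^{\mathrm iz^\top y}\big],\qquad\mathbb E|q(-\mathrm iz)|^2=\|q\|^2 .$$

Choose $1$-Lipschitz functions supported in $[-8,8]$ that agree on $[-4,4]$ with $1$ and with $\eta$. Write them as $\int\beta_0(t)e^{\mathrm itu}dt$ and $\int\beta_1(t)e^{\mathrm itu}dt$. Then $\int(1+t^2)|\beta_r|^2\le C$, so restricting to $|t|\le\Lambda$ causes uniform error $O(\Lambda^{-1/2})$.

Give the feature indexed by $(z,j,t,b)$ the weight
$$\alpha=4\Lambda\operatorname{Re}\Big(e^{-\mathrm ib}\big[q_0(-\mathrm iz)\beta_0(t)+d\,q_j(-\mathrm iz)\beta_1(t)\big]\Big).$$
For $\|y\|\le2$ and $C_1$ large,
$$\big|\mathbb E[\alpha\cos(\omega^\top y+b)]-F_*(y)\big|\le C\Lambda^{-1/2}\sum_j\|q_j\|\le\epsilon/60 .$$

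*Step 4: sampling.* A Gaussian polynomial of degree $p$ has $L^4$ norm at most $3^{p/2}$ times its $L^2$ norm. Therefore $S:=\mathbb E[\alpha^2(1+\|\omega\|^2)]\le(d/\epsilon)^C$. Symmetrization and contraction give
$$\mathbb E\sup_{\|y\|\le2}\Big|\frac1M\sum_i\alpha_i\cos(\omega_i^\top y+b_i)-\mathbb E[\alpha\cos(\omega^\top y+b)]\Big|\le C\sqrt{S/M}.$$
For $C_2$ large, with probability at least $0.998$ the supremum is at most $\epsilon/60$ and $M^{-1}\sum_i\alpha_i^2\le1000S$. Now take $\theta_i=30\alpha_i/(\epsilon\sqrt{2M})$.

For $\Lambda=0$, use $q_0$ in place of $\hat h$ and the weight $\alpha=2\operatorname{Re}(e^{-\mathrm ib}q_0(-\mathrm iz))$. The error in Step 2 becomes $O(\delta)$, which the larger $m$ makes at most $\epsilon/4$. ∎

### Proof of Theorem 2

Inequality (6) holds with $\delta=c\epsilon^{2/3}$. Put $\lambda=\sqrt\delta$ and
$$\Psi(y)=\Big(\sqrt{1-\lambda}\,\hat x,\ \ \sqrt\lambda\,A\hat x+\frac{y-A\hat x}{\sqrt\lambda}\Big).$$
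With $r=x-\hat x$ and $r'=x'-\hat x'$, Lemma 1 and (6) give
$$\begin{aligned}\langle\Psi(Ax),\Psi(Ax')\rangle&=\langle\hat x,\hat x'\rangle+\lambda\langle\hat x,H\hat x'\rangle+\langle A\hat x,Ar'\rangle+\langle Ar,A\hat x'\rangle+\lambda^{-1}\langle Ar,Ar'\rangle\\&=\langle x,x'\rangle+O(\lambda\delta+\delta^2/\lambda).\end{aligned}$$
The error is $O(\delta^{3/2})$. For small $c$, the value $K(\Psi(Ax),\Psi(Ax'))$ is thus within $\epsilon/3$ of $K(x,x')$.

The map $\Psi$ is linear in the functions $y_i$ and $\eta(a_j^\top y)$. Truncate their Fourier series as in Section 2.1. This gives a shallow map $\widetilde\Psi$ with $(d/\epsilon)^C$ terms and cost, at a further kernel error of $\epsilon/3$.

Let $\pi$ be the Taylor polynomial of $e^{-t/2}$ of degree $p=\lceil C\log(1/\epsilon)\rceil$, and set
$$\Phi=\pi(\|\widetilde\Psi\|^2)\bigoplus_{n\le p}\widetilde\Psi^{\otimes n}/\sqrt{n!}.$$
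Since $\|\widetilde\Psi\|\le2$ on $A\mathcal X$, the Taylor error is at most $\epsilon/3$. A product of two cosines is an average of two cosines. So cost is submultiplicative, and both the cost and the number of terms are at most $(d/\epsilon)^{Cp}$. ∎

### Tools for the lower bounds

The plan is to build two sparse random vectors. A *mask* suppresses all high frequencies. A second vector imitates a prescribed dense vector at all low frequencies.

Assume (4), and write $\ell=\log B$. We choose a large constant $C_0$, and then a small constant $c$ in (4). A quantity is *negligible* if it is at most $B^{-D}$, where these choices can make $D$ any desired constant. Roots and factors $B^{O(1)}$ preserve negligibility.

Let $A_-$ consist of columns $2,\dots,d$ of $A$. With probability at least $0.99$, the following hold.

- **(P1)** All $\|a_j\|\le2$, and $A_-A_-^\top\succeq\frac d{4m}I$.
- **(P2)** For every $\omega$, at least half the columns of $A_-$ satisfy $|a_j^\top\omega|\ge\|\omega\|/(2\sqrt m)$.
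- **(P3)** There is $w$ with $w_1=0$, $Aw=a_1$, $\|w\|_1\le4\sqrt m$ and $\|w\|_\infty\le C\sqrt{m\log d}/d$.
- **(P4)** Inequality (6) holds with $\delta=C\ell\sqrt{k/m}$.

Properties (P1) and (P4) are standard. In (P2), each event has probability above $0.6$, and complements of slabs have VC dimension $O(m)$. Uniform convergence applies because $m\le cd$.

For (P3), take $w=A_-^\top(A_-A_-^\top)^{-1}a_1$ on coordinates $2,\dots,d$. By (P1), $\|w\|\le4\sqrt{m/d}$. Given $A_-$, each entry is Gaussian with standard deviation at most $8\sqrt m/d$. Both bounds follow. We now fix $A$ with these properties.

An *atom* is a vector $te_j$, with amplitude $t$ and location $j$. In each random sum of atoms below, the number at any one location is binomial or Poisson with mean at most $\ell$. By Chernoff's bound, except with negligible probability,
$$\text{no location receives more than }C_0\ell\text{ atoms.} \tag{8}$$

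Let $N=\lfloor k/16\rfloor$ and $R_0=C_0\sqrt{m\ell}$. The mask $U$ is a sum of $N$ independent atoms, with amplitudes $\mathcal N(0,1/k)$ and locations uniform on $\{2,\dots,d\}$.

**Lemma 2.** *Except with negligible probability, $\|U\|\le1/3$. If $\|\omega\|\ge R_0$, then $|\mathbb Ee^{\mathrm i\omega^\top AU}|$ is negligible.*

*Proof.* Condition on locations satisfying (8). Then $\mathbb E\|U\|\le1/4$, and $\|U\|$ is a $\sqrt{C_0\ell/k}$-Lipschitz function of standard Gaussians. Gaussian concentration proves the first claim, since $\ell\le c\sqrt k$. By (P2), the characteristic function is at most
$$\Big(\tfrac12+\tfrac12e^{-C_0^2\ell/(8k)}\Big)^N\le e^{-C_0^2\ell/1000}.\qquad∎$$

**Lemma 3.** *Let $C_0\sqrt{k\ell}\le\Omega\le2R_0$. There is an odd function $s$ with the following properties, where $\hat s(\xi)=\int s(t)\sin(\xi t)\,dt$.*

1. *The error $|\hat s(\xi)-\xi|$ is negligible for $|\xi|\le\Omega$, and $\int ts(t)\,dt\ge1/2$.*
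2. *We have $\Omega/2\le\|s\|_1\le C\Omega$ and $\int t^2e^{kt^2/2}|s(t)|\,dt\le C/\Omega$, with $C$ independent of $C_0$.*
3. *Let $V$ be a sum of i.i.d. atoms whose number is fixed or Poisson, with mean at most $k/6$. Suppose each absolute amplitude has density $2|s|/\|s\|_1$ on $(0,\infty)$, and each location has mean count at most $\ell$. Except with negligible probability, $V$ is $k/3$-sparse and $\|V\|\le1/3$.*

*Proof.* Fix a smooth, odd, compactly supported $\chi$ with $\chi(\xi)=\xi$ on $[-2,2]$. Write $\chi=\hat s_0$, where $s_0$ is an odd Schwartz function. Set
$$s(t)=\Omega^2s_0(\Omega t)e^{-kt^2/2}.$$
For a standard Gaussian $g$,
$$\hat s(\xi)=\Omega\,\mathbb E\chi\big((\xi+\sqrt kg)/\Omega\big),\qquad\int ts(t)\,dt=\mathbb E\chi'(\sqrt kg/\Omega).$$
The event $\sqrt k|g|>\Omega$ has negligible probability, which proves part 1. In part 2, the lower bound follows from $\|s\|_1\ge\hat s(\Omega)$, and the upper bounds follow by changing variables.

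For part 3, the number of atoms exceeds $k/3$ with probability exponentially small in $k$. Part 2 and $e^u-1\le ue^u$ give
$$\mathbb E\exp\Big(\frac k2\sum_at_a^2\Big)\le\exp(Ck^2/\Omega^2).$$
So $\sum_at_a^2\le Ck/\Omega^2+2C_0\ell/k$, except with negligible probability. By (8) and Cauchy–Schwarz,
$$\|V\|^2\le C/C_0+2C_0^2\ell^2/k\le1/9.\qquad∎$$

### Proof of Theorem 3

Take $\Omega=2R_0$ in part (a) and $\Omega=C_0\sqrt{k\ell}$ in part (b). In both cases the hypothesis gives $\epsilon\le ck/(\Omega\sqrt m)$, with $c$ as small as we wish. We claim that every available frequency satisfies
$$\|\omega\|\ge R_0\quad\text{or}\quad\|A^\top\omega\|_\infty\le\Omega. \tag{9}$$
In (a), this follows from (P1). In (b), spherical concentration gives
$$\mathbb P\big(|a_j^\top\omega|>\|\omega\|\sqrt{k/m}\big)\le2e^{-k/8},$$
and a union bound over columns and frequencies proves (9).

Let $V$ be the sum of the atoms of a Poisson process, independent of $U$, whose intensity at $(j,t)$ is
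$$\epsilon\big(|w_j||s(t)|+w_js(t)\big)\,dt .$$
This intensity is nonnegative. By (P3), its total mass $\epsilon\|w\|_1\|s\|_1$ is at most $k/6$, and its mass at each location is at most $\ell$. Since $s$ is odd, the absolute amplitudes have the law required in Lemma 3.

Put $X=\epsilon e_1-V+U$. Then $X_1=\epsilon$, and $X\in\mathcal X_+$ except with negligible probability.

Let $\xi=A^\top\omega$. The characteristic function of a Poisson sum gives
$$\mathbb Ee^{\mathrm i\xi^\top X}=\mathbb Ee^{\mathrm i\xi^\top U}\cdot\psi(\xi)\cdot\exp\Big(\mathrm i\epsilon\Big[\xi_1-\sum_jw_j\hat s(\xi_j)\Big]\Big),$$
where
$$\psi(\xi)=\exp\Big(\epsilon\sum_j|w_j|\int(\cos\xi_jt-1)|s(t)|\,dt\Big).$$
The first two factors are real and lie in $[0,1]$.

If $\|\omega\|\ge R_0$, the first factor is negligible. Otherwise $\|\xi\|_\infty\le\Omega$. Then the phase is negligible by Lemma 3, because $Aw=a_1$ implies $\xi_1=\sum_jw_j\xi_j$.

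In both cases the imaginary part is negligible. So each available cosine has the same expectation at $AX$ and $-AX$, up to a negligible error. Conditioning on $X\in\mathcal X_+$ changes this negligibly. Summing with total weight at most $B$ proves (5). ∎

### Proof of Theorem 4

We show that the feature map is nearly linear on random sparse signals. Its linear part must give substantial weight to the row space of $A$, and this forces a large error on suitably correlated pairs.

*Step 1: reduction to the linear kernel.* Let $p=\lceil\ell\rceil$. Bernstein's polynomial inequality states that $|q'(0)|\le p\max_{[-1,1]}|q|$ when $\deg q\le p$. By Hahn–Banach, some signed measure $\mu$ on $[-1,1]$, of total variation at most $p$, represents this derivative.

Define $\phi(x)=\int\Phi(tAx)\,d\mu(t)$. This is a shallow map of $Ax$ with cost at most $pB$. The coefficient of $t^at'^b$ in $K(tx,t'x')$ is $O(4^{-a-b})$ by Cauchy's estimates, and the coefficient of $tt'$ is $\langle x,x'\rangle$. Since $\epsilon\ge1/B$,
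$$|\langle\phi(x),\phi(x')\rangle-\langle x,x'\rangle|\le\epsilon_1:=C\ell^2\epsilon\qquad(x,x'\in\mathcal X). \tag{10}$$

All random signals below lie in $\mathcal X$ except with negligible probability, and have fourth moments $B^{O(1)}$. Also $\|\phi\|\le pB$ everywhere. So (10) holds in expectation with error $2\epsilon_1$, under any coupling.

Take $\Omega=2R_0$ and $\tau=\sqrt k/\Omega$, which is of order $\sqrt{k/(m\ell)}$. We will prove
$$\epsilon_1\ge c\,(k/m)^{3/4}\ell^{-2}. \tag{11}$$
This gives $m\ge ck\epsilon^{-4/3}\ell^{-16/3}$, and hence the theorem. We may assume that $\epsilon_1/\tau$ is below a small constant, since otherwise (11) already holds.

*Step 2: near-linearity.* Let
$$X=k^{-1/2}\sum_{a=1}^Ng_ae_{j_a},$$
with independent standard Gaussians $g_a$ and uniform locations in $\{1,\dots,d\}$. The norm bound of Lemma 2 applies to $X$, and $\mathbb EXX^\top=\frac N{kd}I$.

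Choose an orthonormal basis of functions of a location that includes the constant. Expand $\phi(X)$ in products of these functions and Hermite polynomials of the $g_a$. Grade the products in two ways: by the number of atoms they involve, and by total Hermite degree.

For the first grading, form $X_\rho$ by keeping each atom with probability $\rho$ and resampling it otherwise. For the second, keep the locations and use $\rho$-correlated Gaussians. In either case, let $\sigma_n$ be the squared $L^2$ norm at level $n$. Then (10) gives
$$\Big|\sum_n\rho^n\sigma_n-\rho\,\mathbb E\|X\|^2\Big|\le2\epsilon_1 .$$
At $\rho=0$ we get $\sigma_0\le2\epsilon_1$. Subtracting twice the relation at $\rho=1/2$ from that at $\rho=1$ gives $\sum_{n\ge2}\sigma_n\le16\epsilon_1$.

The terms at level one in both gradings have the form $\sum_ag_ah_a(j_a)$. By symmetry, all $h_a$ are equal. Thus, for some matrix $W$,
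$$\phi(X)=WX+R,\qquad\mathbb E\|R\|^2\le C\epsilon_1,\qquad\mathbb E[RX^\top]=0,\qquad\|W\|_F^2\le Cd. \tag{12}$$

*Step 3: weight on the row space.* Given $g_a$, draw $t_a$ with density
$$\big(|s(t)|+\operatorname{sign}(g_a)s(t)\big)/\|s\|_1 ,$$
and put $V=\sum_at_ae_{j_a}$. Lemma 3 applies to $V$ and gives $\mathbb E\langle X,V\rangle\ge c\tau$ and $\mathbb E\|V\|^2\le C\tau^2$.

With an independent mask $U$, let $Q=\phi(V+U)-\phi(U)$ and $Z=\mathbb E[QX^\top]$. By (10),
$$\mathbb E\langle\phi(X),Q\rangle\ge c\tau-4\epsilon_1,\qquad\mathbb E\|Q\|^2\le C(\tau^2+\epsilon_1).$$
By (12), $|\mathbb E\langle R,Q\rangle|\le C\sqrt{\epsilon_1(\tau^2+\epsilon_1)}$, which is a small multiple of $\tau$. These estimates and Bessel's inequality give
$$\langle W,Z\rangle_F\ge c\tau,\qquad\|Z\|_F^2\le C(\tau^2+\epsilon_1)/d. \tag{13}$$

Let $v$ be a unit vector with $Av=0$, and let $\xi=A^\top\omega$. Independence of the atoms gives
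$$\Big|\mathbb E\big[\langle v,X\rangle e^{\mathrm i\xi^\top(V+U)}\big]\Big|\le\frac N{\sqrt k\,d\,\|s\|_1}\Big|\sum_jv_j\hat s(\xi_j)\Big|\cdot\big|\mathbb Ee^{\mathrm i\xi^\top U}\big| .$$
For $\|\omega\|\ge R_0$, this is negligible by Lemma 2. Otherwise it is negligible by Lemma 3, since $\langle v,\xi\rangle=0$.

Also $\mathbb E[\phi(U)X^\top]=0$. Summing over the frequencies of $\phi$ shows that $\|Zv\|$ is negligible. If $\Pi$ projects onto the row space of $A$, then $\|Z(I-\Pi)\|_F$ is negligible. Now (13) yields
$$\|W\Pi\|_F^2\ge\frac{c\,d\,\tau^2}{\tau^2+\epsilon_1}. \tag{14}$$

*Step 4: a correlated pair.* Draw independent uniform locations $j_1',\dots,j_N'$. When both lists of locations satisfy (8), property (P4) bounds the operator norm of $(H_{j_aj_b'})_{a,b}$ by $\Delta=C\ell^2\sqrt{k/m}$.

On that event, draw a standard Gaussian vector $g'$, jointly Gaussian with $g$, such that $\mathbb Eg_ag_b'=H_{j_aj_b'}/\Delta$. Otherwise draw $g'$ independently. Then $X'=k^{-1/2}\sum_bg_b'e_{j_b'}$ has the same law as $X$. Averaging over its locations gives, up to an error of negligible $L^2$ norm,
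$$\mathbb E[X'\mid(g_a,j_a)_a]=\frac N{d\Delta}HX .$$
The same holds with the two signals exchanged.

Apply (12) to both signals. The cross terms between linear parts and remainders are negligible, because $\mathbb E[RX^\top]=0$. Therefore
$$\mathbb E\langle\phi(X),\phi(X')\rangle-\mathbb E\langle X,X'\rangle=\frac{N^2}{kd^2\Delta}\big[\operatorname{tr}(WHW^\top)-\operatorname{tr}H\big]+O(\epsilon_1).$$
The left side is at most $2\epsilon_1$. By (P1) and (12), the bracket is at least $\frac d{4m}\|W\Pi\|_F^2-Cd$. Moreover $k/(d\Delta)\le\epsilon^2/\Delta\le\epsilon_1$, since $\epsilon\le\epsilon_1\le\tau\le\Delta$. With (14), we obtain
$$\epsilon_1\ge\frac{c\sqrt{k/m}}{\ell^2}\cdot\frac{\tau^2}{\tau^2+\epsilon_1}.$$
If $\epsilon_1\le\tau^2$, this gives $\epsilon_1\ge c\sqrt{k/m}\,\ell^{-2}$. Otherwise it gives $\epsilon_1^2\ge c(k/m)^{3/2}\ell^{-3}$. Since $k/m\le2$, both imply (11). ∎

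### Proof of Corollary 1

For the lower bound, apply Theorem 3(a) with $B=e^{c'\sqrt k}$ and $c'$ small.

For the upper bound, (6) holds with $\delta=Ck^{-1/8}\sqrt{\log k}$. Compute
$$\hat x=\eta_{\delta/\sqrt k}(A^\top y),\qquad\tilde x=\eta_{3\delta^2/\sqrt k}\big(\hat x+A^\top(y-A\hat x)\big).$$
The second argument equals $x+H(x-\hat x)$. Two applications of Lemma 1 show that $x-\tilde x$ is $2k$-sparse with norm at most $9\delta^2$.

The first coordinate of $\tilde x+A^\top(y-A\tilde x)$ therefore differs from $x_1$ by at most $9\delta^3\le\epsilon/2$. Multiply it by $2/\epsilon$. Soft thresholding and the identity each use two ReLUs per coordinate, so this is a two-hidden-layer network of polynomial size and weights. ∎

## References

[1] S. Bamberger, R. Heckel, and F. Krahmer. Approximating positive homogeneous functions with scale invariant neural networks. Preprint, 2023.

[2] A. S. Bandeira, D. G. Mixon, and B. Recht. Compressive classification and the rare eclipse problem. *arXiv:1404.3203*, 2014.

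[3] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Info. Theory*, 1993.

[4] T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 2009.

[5] R. Calderbank, S. Jafarpour, and R. Schapire. Compressed learning: Universal sparse dimensionality reduction and learning in the measurement domain. Technical report, 2009.

[6] E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Info. Theory*, 2005.

[7] J.-H. R. Chang, A. C. Sankaranarayanan, and B. V. K. Vijaya Kumar. Random features for sparse signal classification. In *CVPR*, 2016.

[8] A. Daniely. Depth separation for neural networks. In *COLT*, 2017.

[9] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In *COLT*, 2016.

[10] N. Garg, J. Kleinberg, and K. Peng. How many features can a language model store under the linear representation hypothesis? Preprint, 2026.

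[11] E. Haramaty, C. H. Lee, and E. Viola. Bounded independence plus noise fools products. *SIAM J. Comput.*, 2018.

[12] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR*, 2014.

[13] P. Kar and H. Karnick. Random feature maps for dot product kernels. In *AISTATS*, 2012.

[14] P. McVay, T. Liu, and K. Narayanan. On linear separability under linear compression with applications to hard support vector machine. *arXiv:2202.01118*, 2022.

[15] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Info. Theory*, 2016.

[18] C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. Roy. Statist. Soc. B*, 2014.
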